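# Modular Policy Fusion That Is Stable for All Task Maps Must Be Energy Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reactive controllers such as RMPflow compute a robot's acceleration by fusing policies designed for separate tasks, and their stability is proved by adding one virtual energy per task. We prove a converse for a broad class of fusion rules. The rules are memoryless, act on fully actuated robots, and satisfy five axioms. The axioms exclude absolute priorities, but assume no force, cost or inertia for any task except a standard damper. Such a rule brings every robot with compact configuration space to rest, for all choices of tasks and smooth task maps, if and only if the tasks have kinetic-plus-potential energies whose sum is dissipated. Otherwise, finitely many copies of one task keep a single joint spinning. Consequently, every such stable controller that uses one finite-range task per obstacle is trapped in some planar world of overlapping discs. For RMPflow with smooth policies, the criterion becomes three explicit conditions. When the inertia is symmetric, they describe exactly the geometric dynamical systems, enlarged to allow gyroscopic forces, indefinite metrics and unbounded potentials. On any robot with at least two degrees of freedom, a root policy that violates them forms an attracting limit cycle with a suitable damped mechanical task.

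**Note to Practitioners**—A library of behaviors is most useful when its members can be attached to any robot, in any combination, without a new stability analysis. For weighted fusion schemes, we show that this property can be tested one behavior at a time. Two natural designs fail the test. One scales a full-rank weight matrix, in two or more dimensions, by a factor that depends on heading. The other leaves a soft second-order barrier constraint active while the robot moves away from the obstacle. Failing the test does not mean that a particular tuned system is unstable. It means that some combination is.

**Index Terms**—Operational space control, Riemannian motion policies, energy shaping, passivity, converse theorems.

## I. Introduction

In this work, we ask whether a multi-task motion generator can guarantee stability without being a virtual mechanical system. Operational space control [1] and geometric control [2] shape behavior through virtual masses, springs and dampers. Riemannian motion policies (RMPs) [3] dropped this restriction and let each task state any desired acceleration with any state-dependent priority. Cheng et al. [4] then recovered a guarantee with RMPflow. If every task is a geometric dynamical system (GDS), the sum of the task energies is a Lyapunov function, whatever the task maps are.

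Much subsequent work has sought more freedom under a similar guarantee. It includes control Lyapunov constraints on the tasks [5], learned reweighting [6], geometric fabrics [7], [8], and pullback bundle dynamical systems [9], [10]. Stability under combination has also been proposed as a defining requirement of modular control [11]. The stability results we know in this line are sufficient conditions, and they all rely on an energy. They leave open whether that energy is needed, and whether a different fusion rule could avoid it.

A second line of work proves converses of the passivity theorem: a system that is stable against every passive environment must be passive [12]–[14]. These results start with a physical port, so power is already defined, and they test the system against a class of passive partners. A general fusion rule has no port, and its tasks need only be stable with one another.

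We answer the question for every rule that is *modular* in the sense of five axioms (Section III). In brief, the rule is reactive, is unaffected by a constraint that its motion already satisfies, compromises between groups of tasks, treats plain dampers by least squares, and gives no task absolute priority. The class includes RMPflow and fusion by minimizing a sum of differentiable convex costs. We show that these axioms determine a notion of power. If the rule is stable for all smooth task maps on compact configuration spaces, that power comes from an additive energy.

This has three consequences. First, stability is a property of single tasks: if each task is stable with copies of itself and dampers, all mixtures are stable. Second, a stable modular controller has an additive potential, and with finite-range obstacle tasks it cannot avoid traps. Third, the smooth RMPs that RMPflow combines stably can be listed exactly, and for symmetric inertia the list is only slightly larger than the GDSs of [4].

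## II. Motion Generation by Policy Fusion

As in [4], we assume that the robot is fully actuated and feedback linearized, so that the controller chooses its acceleration.

### A. Notation

Manifolds are smooth and have no boundary. A *robot* is a manifold $\mathcal C$. The *jet* of a curve $\gamma$ at time $t$ is $j\gamma(t)=(\gamma,\dot\gamma,\ddot\gamma)$, which we write as $(y,v,a)$ in a chart. A smooth map $\psi$ with Jacobian $J$ sends the jet $(q,\dot q,\ddot q)$ to $(\psi(q),J\dot q,J\ddot q+\dot J\dot q)$. A *motion policy* is a continuous second-order equation $\ddot q=\pi(q,\dot q)$. A *motion* is any of its $C^2$ solutions; we do not assume uniqueness.

### B. Tasks, Designs and RMPflow

A *library* is a set of *tasks* $\tau$, each with a connected task space $\mathcal N_\tau$. A task is only a label and may stand for any data. Every library contains the *damper* $\delta$, whose task space is $\mathbb R$.

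A *leaf* on $\mathcal C$ is a task together with a smooth map $\psi:\mathcal C\to\mathcal N_\tau$. A *design* is a finite list $S$ of leaves $(\tau_i,\psi_i)$ in which every direction is damped, however lightly:
$$\|\dot q\|_S^2:=\sum_{i:\,\tau_i=\delta}(J_i\dot q)^2>0\quad\text{for }\dot q\ne0 .$$
We write $+$ for concatenation of lists. A *fusion rule* assigns a motion policy $\pi_S$ to every design on every robot. The library is *stable* under the rule if, for every design on every compact robot, every maximal motion exists for all $t\ge0$ and has $\dot q\to0$.

In RMPflow, a task is an RMP $[f,M]$ with a force $f(y,v)$ and an inertia $M(y,v)$. The expression $Ma-f$ transforms as a covector. We assume $M+M^\top\succeq0$, and the damper is $[-v,1]$. An RMP-tree is equivalent to its list of leaves, and its policy solves
$$\sum_i J_i^\top(M_i\ddot y_i-f_i)=0,\qquad y_i=\psi_i(q).\tag{1}$$
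The GDS with metric $G(y,v)\succeq0$, damping $B(y,v)\succeq0$ and lower-bounded potential $\Phi$ is the RMP with $M=G+\Xi_G$ and $f=-\xi_G-\nabla\Phi-Bv$, where
$$G+\Xi_G=\tfrac12\big(G+\partial_v(Gv)\big),\qquad \xi_G=\sum_k v_k(\partial_{y_k}G)v-\tfrac12\nabla_y(v^\top Gv).\tag{2}$$

### C. Motivating Example

Consider a crank with angle $\theta$ that carries the points $y_1=(\cos\theta,\sin\theta)$ and $y_2=(-\sin\theta,\cos\theta)$. Give both points the same exponentially stable policy and the same constant weight:
$$\ddot y^{\,d}=-\begin{pmatrix}1&0\\0&6\end{pmatrix}y-\dot y,\qquad M=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad f=M\ddot y^{\,d}.$$
Add dampers on $\cos\theta$ and $\sin\theta$. The two points contribute $4(\ddot\theta+\dot\theta)-5$ to (1), and the dampers contribute $\ddot\theta+\dot\theta$. Hence $\ddot\theta=1-\dot\theta$, and the crank turns forever. We will see that every unstable library fails in this way, through phase-shifted copies of one task.

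## III. Modular Fusion Rules

### A. Axioms

A fusion rule is *modular* if it has the following five properties.

**(M1) Reactivity.** Let the robot be an open interval containing $0$. Then $\pi_S(0,1)$ depends only on the unordered list $X$ of pairs $(\tau_i,j\psi_i(0))$, and it is continuous in these jets.

We denote this acceleration by $A(X)$. It is defined whenever $X$ is *regular*, meaning that $X$ contains a damper jet with nonzero velocity. A *damper list* is a regular list that contains only dampers.

**(M2) Rail consistency.** Let $c$ be an immersion of an open interval into $\mathcal C$, and let $S\circ c$ be the design with maps $\psi_i\circ c$. If $c$ sends a jet with nonzero velocity to a jet that obeys $\pi_S$, then the original jet obeys $\pi_{S\circ c}$.

**(M3) Compromise.** For regular $X$ and $Y$, the value $A(X+Y)$ equals $A(X)$ if $A(X)=A(Y)$, and lies strictly between $A(X)$ and $A(Y)$ otherwise.

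**(M4) Calibration.** For a damper list $D$ with jets $(y_i,v_i,a_i)$, the value $A(D)$ minimizes $\alpha\mapsto\sum_i(a_i+\alpha v_i+v_i)^2$.

**(M5) No absolute priority.** For every pair $(\tau,j)$, there are damper lists $D,D'$ with $A((\tau,j)+D)>0>A((\tau,j)+D')$.

In words, (M2) says that a robot placed on a rail along its own path moves as before. When $c$ is a change of coordinates, it expresses coordinate invariance. Axiom (M4) says that dampers alone, each asking for $\ddot y=-\dot y$, are fused by ordinary least squares. Only (M2) refers to robots with more than one degree of freedom (DOF).

### B. Example Rules

*1) Force balances:* Give each task a continuous covector $F_\tau(y,v,a)$ that is monotone in $a$, with $F_\delta=a+v$, and solve $\sum_iJ_i^\top F_{\tau_i}=0$. The dampers make this equation strongly monotone in $\ddot q$, so its solution is unique and continuous. Multiplying the equation by the tangent of a rail gives (M2). The other axioms hold because $A(X)$ is the zero of the strictly increasing function
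$$\alpha\mapsto\sum_iv_i^\top F_{\tau_i}(y_i,v_i,a_i+\alpha v_i).$$
RMPflow is the case $F=Ma-f$. Minimizing a sum of $C^1$ costs $\kappa_\tau(y,v,a)$ that are convex in $a$ is the case $F=\nabla_a\kappa$. This includes robust losses and constraints with quadratically penalized slack.

*2) Steering:* The same argument applies to any rule whose policies are continuous and satisfy only the scalar balance $\sum_i\dot y_i^\top F_{\tau_i}=0$. Thus one may add forces at the root that do no work, as energization does in geometric fabrics [7], provided that the policy stays continuous.

*3) Rules not covered:* Null-space hierarchies and hard constraints generally violate (M3) and (M5). Omitting the term $\dot J\dot q$ violates (M2). Controllers with memory or explicit time dependence are outside our setting.

## IV. Theoretical Analysis of Modular Fusion

We establish three properties of modular rules.

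1. **Power:** Each task has a power function, and the powers sum to zero along every motion.
2. **Stability:** A library is stable exactly when its tasks have energies whose sum is dissipated.
3. **Traps:** A stable library with finite-range obstacle tasks cannot solve planar navigation.

*Setup.* Throughout this section we fix a library and a modular rule. The proofs are in Appendices A–C.

### A. Power

**Theorem 1.** *There is a unique family of continuous functions $P_\tau(y,v,a)$, with $P_\delta=v(a+v)$, that has the following property. Write $P_S(q,\dot q,\ddot q)=\sum_iP_{\tau_i}(y_i,\dot y_i,\ddot y_i)$. Then for every design on a one-DOF robot,*
$$\operatorname{sgn}P_S(q,\dot q,\ddot q)=\operatorname{sgn}\big(\dot q\,(\ddot q-\pi_S(q,\dot q))\big).\tag{3}$$
*Moreover, $P_\tau(y,0,a)=0$, and $P_S=0$ along every motion of every design on every robot.*

We call $P_\tau$ the *power* of $\tau$. It measures how much damping is needed to cancel the task. For a force balance, uniqueness gives $P_\tau=v^\top F_\tau$.

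The *work* along a curve is $W_\tau(\gamma)=\int P_\tau(j\gamma)\,dt$. A task is *passive* if $W_\tau(\gamma)\ge0$ over one period of every smooth periodic curve $\gamma$. This property is often called cyclo-passivity.

### B. Stability

An *energy* on $\mathcal N$ is a function $E(y,v)$ that is locally bounded, lower semicontinuous, continuous at every rest state $(y,0)$, and nondecreasing along each ray $r\mapsto(y,rv)$, $r\ge0$. It is therefore the sum of a continuous *potential* $\Phi(y)=E(y,0)$ and a nonnegative *kinetic energy*.

**Theorem 2.** *For a modular rule, the following are equivalent.*

*(i) The library is stable.*

*(ii) For each task $\tau$, and each design on the circle made only of copies of $\tau$ and dampers, every maximal motion exists for all $t\ge0$ and has $\dot q\to0$.*

*(iii) Every task is passive.*

*(iv) Each task has an energy $E_\tau$, with $E_\delta=\frac12v^2$, such that $V_S=\sum_iE_{\tau_i}(y_i,\dot y_i)$ satisfies*
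$$V_S(t_2)-V_S(t_1)\le-\int_{t_1}^{t_2}\|\dot q\|_S^2\,dt\qquad(t_1\le t_2)\tag{4}$$
*along every motion of every design on every robot, compact or not.*

*If $\tau$ is not passive, then finitely many copies of $\tau$ can be added to any design on the circle so that, for some $\omega>0$, the new policy has $\pi(\theta,\omega)>0$ for all $\theta$. A motion that starts with $\dot\theta\ge\omega$ then never slows below $\omega$.*

Statement (iv) is energy shaping as practiced in [2], [4]. The energy of a task does not depend on the robot or on the other tasks. It follows that the passive tasks form the unique largest stable sublibrary. There is no separate family of non-mechanical tasks that are stable among themselves.

The failure in the last statement is robust. By (3) and the continuity of $P_\tau$, it survives $C^2$-small changes of the task maps. In particular, these maps can be taken to be trigonometric polynomials when $\mathcal N_\tau$ is open in $\mathbb R^n$.

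The same ideas explain the special role of least squares.

**Proposition 1.** *If $W_\tau$ vanishes on all smooth periodic curves, then $P_\tau(y,v,a)$ is affine in $a$.*

Thus, on a one-DOF robot, every modular rule fuses lossless tasks by adding inertias and adding forces, as (1) does.

### C. Traps

By (4), a robot that starts from rest never climbs above its initial potential. This holds for any velocity dependence of the priorities and any curvature terms. We now show that the tasks cannot be chosen so as to make this restriction harmless.

Consider a point robot in the plane whose goal is the origin. Let $S_0$ be a design on $\mathbb R^2$ that has, from every rest state, a motion converging to the goal. For each $x\in\mathbb R^2$, choose a leaf $(\tau_x,\psi_x)$ on the complement of the closed unit disc centered at $x$. The leaf may depend arbitrarily on $x$ and on the goal, but not on the other obstacles. We say that these leaves have *finite range* if, for one constant $\rho\ge1$, the power of each vanishes whenever $|q-x|>\rho$.

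A *world* is a finite set of unit discs, which may overlap. Its design consists of $S_0$ and the leaves of its discs.

**Theorem 3.** *Suppose that the library is stable under a modular rule and that the obstacle leaves have finite range. Then some world has a rest state, joined to the goal by a collision-free path, such that every motion starting near that state stays at distance at least one from the goal.*

Local minima are a familiar defect of potential fields [21]. Theorem 3 shows that they are shared by every controller meeting its hypotheses, including those written without any potential. Navigation functions [22] are not subject to the theorem, because they are tuned to the whole world.

## V. RMPflow and Geometric Dynamical Systems in View of the Converse

We now specialize to the rule (1), whose power is $P=v^\top(Ma-f)$. The proofs of the two theorems below are in Appendix D.

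### A. Completeness of GDSs

For a smooth RMP, define
$$K(y,v)=\int_0^1 r\,v^\top M(y,rv)\,v\,dr\ \ge0,$$
and consider three conditions.

- **(C1)** $M^\top v=\nabla_vK$. Equivalently, the one-form $v^\top M\,dv$ is closed on each tangent space.
- **(C2)** $f(y,0)=-\nabla\Phi(y)$ for a smooth function $\Phi$ on $\mathcal N$.
- **(C3)** $R(y,v):=-v^\top(f+\nabla_yK+\nabla\Phi)\ge0$.

**Theorem 4.** *A library of smooth RMPs is stable under RMPflow if and only if each RMP satisfies (C1)–(C3). When $M$ is symmetric, these conditions hold if and only if there is a smooth function $\Phi$ on $\mathcal N$ such that, in every chart,*
$$M=G+\Xi_G,\qquad f=-\xi_G-\nabla\Phi-h,\tag{5}$$
*where $G(y,v)$ is smooth and symmetric with $v^\top Gv\ge0$, and $h(y,v)$ is smooth with $v^\top h\ge0$. The matrix $G$ is uniquely determined by $M$.*

For $v\ne0$, the force $h$ is the sum of the damping force $(v^\top h)v/|v|^2$ and a gyroscopic force orthogonal to $v$. So (5) differs from a GDS in three respects: it allows a gyroscopic force, $G$ may be indefinite, and $\Phi$ need not be bounded below. In particular, the curvature term $\Xi_G$ of [4] is forced by stability.

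### B. Limit Cycles on a Given Robot

Theorem 2 produces instability by choosing the kinematics. For RMPflow the kinematics can be held fixed. The next result applies to the root RMP of any tree.

**Theorem 5.** *Let $\mathcal C$ be connected with $\dim\mathcal C\ge2$, and let $[f,M]$ be a smooth RMP on $\mathcal C$. Fix any Riemannian metric $G_0(q)$ and any smooth lower-bounded potential $\Phi_0$. The RMP fails to satisfy (C1)–(C3) if and only if there are a smooth weight $w(q)>0$ and a smooth symmetric damping $B(q,\dot q)\succ0$ such that adding the GDS $(wG_0,B,\Phi_0)$ creates a nonconstant, exponentially attracting periodic motion.*

The added task may therefore be a goal attractor with a quadratic potential and an isotropic weight. Only its weight and its damping are chosen adversarially.

### C. Example Tasks

*1) Heading-dependent priorities:* Let $\dim\mathcal N\ge2$ and $M=w(y,v)Q(y)$, with $Q$ symmetric and positive definite. The form in (C1) is $w\,d_v(\frac12v^\top Qv)$. It is closed exactly when $w$ is constant on each ellipsoid $v^\top Qv=\text{const}$. Any dependence of $w$ on heading along these ellipsoids therefore violates (C1).

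This condition does not involve $f$, so no damping built into the task repairs it. The violation persists under pullback wherever the task map is a submersion, and also after passive leaves are added. Theorem 5 then applies.

Priorities may still depend on heading if they have the right form. Put $p=\nabla_vK$ and suppose $v^\top p>0$. By the Cauchy–Schwarz inequality, the symmetric matrices $M\succeq0$ with $Mv=p$ are exactly
$$M=\frac{pp^\top}{v^\top p}+N,\qquad N\succeq0,\quad Nv=0.$$
Stability places no further condition on the transverse priority $N$.

*2) Soft barriers:* Let $y>0$ be the distance to an obstacle. Impose the exponential barrier constraint $a+k_1v+k_0y\ge0$ [23], with $k_0,k_1>0$, through the cost $\frac12w(y,v)\,e^2$. Here $e=\max\{0,-a-k_1v-k_0y\}$ and $w\ge0$ is continuous. This is a convex-cost task, and its power is $P=-wve$.

If $w=0$ for all $v>0$, then $P\ge0$ and the task is passive. Suppose instead that $w(y_0,v_0)>0$ with $v_0>0$. Move outward from rest to rest, braking hard enough at $(y_0,v_0)$ to make $e>0$, and return so slowly that $e=0$. This loop has negative work.

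Hence the task belongs to a stable library exactly when it is switched off while the robot recedes. This gating was advocated in [4] to improve the quality of motion. For soft barriers, it is necessary for modular stability.

### D. Related Approaches

The sufficiency of (5) is essentially due to Cheng et al. [4] and Li et al. [5], who assume a semidefinite or definite $G$. Theorem 4 adds necessity. Bylard et al. [9] observed that the velocity-dependent GDS equation depends on the chart. The enlarged class (5) does not, since passivity is intrinsic. They also choose weights separately from the task dynamics. The example in Section II-C is of that kind, so a global stability claim for such weights needs a compatibility condition. Conditions (C1)–(C3) supply it.

Converse passivity theorems were proved by Colgate and Hogan [12] for linear time-invariant systems, and by Khong and van der Schaft [14] for sums of such systems with passive linear time-varying ones. Stramigioli [13] showed that a passive environment can draw arbitrarily much energy from a non-passive nonlinear system. Theorem 5 is a state-space result in this tradition, with an attracting cycle as its conclusion. Theorem 2 differs further, since it derives the power from the axioms and uses no partner other than the task itself and dampers.

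Several ingredients are borrowed. Obtaining an additive score from a compromise axiom is Young's idea in voting theory [15]. The energy in Lemma 1 is the storage construction of Willems [16] and of Hill and Moylan [17]. Combining time-shifted copies of a signal appears in the proof of the lossless S-procedure [18]. The overall argument parallels axiomatic constructions of temperature and entropy [19], [20].

## VI. Conclusion

For modular fusion rules, stability under all task maps is equivalent to the existence of an additive energy. For smooth RMPs, it is equivalent to three explicit conditions, which nearly single out the GDSs when the inertia is symmetric. A controller that is to escape the resulting traps must give up one of the hypotheses, for example by using memory, by letting obstacle tasks depend on one another, or by certifying only particular task maps. Extending the converse to strict hierarchies, hard constraints and underactuated robots remains open.

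## Appendix A: Proof of Theorem 1

The letters $D,D',Z$ denote damper lists. Put $s(D)=\sum_iv_i(a_i+v_i)$. This function is additive and takes every real value. By (M4), $A(D)=-s(D)/\sum_iv_i^2$.

*Step 1: A threshold.* Let $X$ be any list, regular or not. We claim that
$$s(D)>s(D')\ \text{ and }\ A(X+D)\ge0\quad\Longrightarrow\quad A(X+D')>0.\tag{6}$$
Suppose that $A(X+D')\le0$. Choose $Z$ with $-s(D)<s(Z)<-s(D')$, so that $A(D'+Z)>0>A(D+Z)$. By (M3), the list $(X+D)+(D'+Z)$ has positive acceleration, while $(X+D')+(D+Z)$ has negative acceleration. These lists are the same, which proves (6).

By (M3)–(M5), $A(X+D)$ takes both signs as $D$ varies. Together with (6), this shows that
$$P(X):=-\sup\{s(D):A(X+D)\ge0\}$$
is finite and satisfies
$$\operatorname{sgn}A(X+D)=-\operatorname{sgn}\big(P(X)+s(D)\big)\quad\text{whenever }P(X)+s(D)\ne0.\tag{7}$$
Only one number $P(X)$ has this property. In particular, $P(\delta,j)=v(a+v)$.

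*Step 2: Additivity and continuity.* Let $s(D)>-P(X)$ and $s(D')>-P(Y)$. Then (7) and (M3) give $A(X+Y+D+D')<0$, and hence $P(X+Y)+s(D)+s(D')\ge0$. It follows that $P(X+Y)\ge P(X)+P(Y)$. The reverse inequality is symmetric. Thus $P(X)$ is the sum of the values $P_\tau(j):=P(\tau,j)$ over the list.

If $P_\tau(j)>b$, choose $D$ with $s(D)=-b$. Then $A((\tau,j)+D)<0$. By (M1) this persists for $j'$ near $j$, so $P_\tau(j')\ge b$. The same argument applies to upper bounds, and $P_\tau$ is continuous.

*Step 3: Regular lists.* Write a regular list as $X=Y+D$, where $D$ is one damper jet with nonzero velocity. If $P(X)\ne0$, then (7) gives
$$\operatorname{sgn}A(X)=-\operatorname{sgn}P(X).\tag{8}$$
If $P(X)=0$, arbitrarily small changes in the acceleration entry of $D$ give $A$ either sign. Then $A(X)=0$ by (M1), so (8) always holds.

*Step 4: Moving robots.* Take a jet $(q,\dot q,\ddot q)$ on any robot, with $\dot q\ne0$, and an immersed curve $c$ that has this jet at $0$. The list $X$ of $S\circ c$ satisfies $P(X)=P_S(q,\dot q,\ddot q)$. The map $c$ sends $(0,1,\alpha)$ to $(q,\dot q,\ddot q+\alpha\dot q)$. If the given jet obeys $\pi_S$, then (M2) gives $A(X)=0$, so $P_S=0$.

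On a one-DOF robot, (M2) gives $A(X)=(\pi_S-\ddot q)/\dot q$ for every such jet. Then (8) yields (3) for $\dot q\ne0$. Conversely, (3) implies (7), which proves uniqueness.

*Step 5: Rest.* Consider a design on an interval and a value $\alpha\ne\pi_S(0,0)$. By Step 4 and the continuity of $\pi_S$, the function $P_S(0,\cdot,\alpha)$ changes sign at $0$. Thus $P_S(0,0,\alpha)=0$, and by continuity this holds for all $\alpha$. Apply this to $S$ and to $S+(\tau,c)$, for an arbitrary curve $c$, and subtract. The result is $P_\tau(c(0),0,\alpha c'(0))=0$. Hence $P_\tau(y,0,a)=0$, which settles the remaining cases. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

A *path* is a $C^1$, piecewise smooth curve on a compact time interval. Any two states in $T\mathcal N_\tau$ are joined by a path. A small change of either end state can be absorbed by a $C^2$-small change of the path, and this changes its work only slightly.

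**Lemma 1.** *A passive task has an energy $E$ such that every path $\gamma$ from a state $z$ to a state $z'$ satisfies*
$$E(z')-E(z)\le W_\tau(\gamma).\tag{9}$$

*Proof.* A closed path can be smoothed in charts near its finitely many break points, keeping its acceleration bounded and changing its work arbitrarily little. So closed paths have nonnegative work. Fix a state $z_0$ and define
$$E(z)=\sup\{-W_\tau(\gamma):\gamma\text{ is a path from }z\text{ to }z_0\}.$$
This is at most the work of any path from $z_0$ to $z$, so it is finite. Concatenation gives (9). Perturbing end states shows that $E$ is locally bounded and lower semicontinuous.

A state near $(y,0)$ is joined to $(y,0)$, in both directions, by cubic curves on $[0,1]$ that are $C^2$-close to the constant curve. Their work tends to zero because $P_\tau(y,0,0)=0$. By (9), $E$ is continuous at $(y,0)$.

It remains to show that $E(y,rv)\le E(y,v)$ for $0\le r<1$. Take a curve $c$ with $c(0)=y$ and $c'(0)=v$. On an interval, form the design $S$ consisting of $(\delta,\mathrm{id})$ and $n$ copies of $(\tau,c)$. Follow $q(t)=t-\lambda t^2/2$ until $\dot q=r$, which happens at $q_\lambda=(1-r^2)/(2\lambda)$. For large $\lambda$ we have $\ddot q<\pi_S$ throughout, so $P_S\le0$ by (3). Since $P_\delta\ge\frac{d}{dt}\frac12\dot q^2$, inequality (9) gives
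$$nE\big(c(q_\lambda),rc'(q_\lambda)\big)+\tfrac12r^2\le nE(y,v)+\tfrac12 .$$
Let $\lambda\to\infty$ and use lower semicontinuity. Then divide by $n$ and let $n\to\infty$. ∎

*Proof of Theorem 2.* The implication (i)⇒(ii) is immediate.

We next prove the last statement. Let $\gamma$ have period $T$ and $W_\tau(\gamma)<0$. To a given design on $\mathbb R/\mathbb Z$, add $n$ copies of $\tau$ with the maps $\psi_k(\theta)=\gamma(T(\theta+k/n))$, and put $\omega=1/T$. At the jet $(\theta,\omega,0)$, the added power is
$$\sum_{k=0}^{n-1}P_\tau\big(j\gamma(T\theta+kT/n)\big)=n\big(W_\tau(\gamma)/T+o(1)\big),$$
uniformly in $\theta$. The power of the original design is bounded on these jets. For large $n$ the total is therefore negative, and (3) gives $\pi(\theta,\omega)>0$ for all $\theta$. No motion can cross $\dot\theta=\omega$ downward. Starting from a design of dampers proves (ii)⇒(iii).

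For (iii)⇒(iv), take the energies of Lemma 1 for $\tau\ne\delta$. The damper satisfies $P_\delta=\frac{d}{dt}\frac12v^2+v^2$. Sum over the leaves and use $P_S=0$ to obtain (4).

For (iv)⇒(i), note that on a compact robot $V_S\ge\frac12\|\dot q\|_S^2-\text{const}$. By (4), the state remains in a compact set, so the motion exists for all $t\ge0$. The function $\|\dot q\|_S^2$ is integrable by (4) and has a bounded derivative. It therefore tends to zero. ∎

*Proof of Proposition 1.* By smoothing, closed paths have zero work. The work of a path thus depends only on its end states, and it does so continuously. In a chart, start at $(y,v)$ and alternate between accelerations $a_1$ and $a_2$ on $2k$ equal subintervals of $[0,\eta]$. As $k\to\infty$, the states converge uniformly to those of the curve $\gamma$ with constant acceleration $\bar a=(a_1+a_2)/2$. Comparing works gives
$$\int_0^\eta\tfrac12\big(P_\tau(\gamma,\dot\gamma,a_1)+P_\tau(\gamma,\dot\gamma,a_2)\big)dt=\int_0^\eta P_\tau(\gamma,\dot\gamma,\bar a)\,dt .$$
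Divide by $\eta$ and let $\eta\to0$. The continuous function $P_\tau(y,v,\cdot)$ preserves midpoints, so it is affine. ∎

## Appendix C: Proof of Theorem 3

We use the energies of Lemma 1. Let $\Phi_0$ be the total potential of $S_0$, and let $\Phi_x=\Phi_{\tau_x}\circ\psi_x$. Any two rest states in $\{|q-x|>\rho\}$ are joined in both directions by paths on which this leaf does no work. By (9), $\Phi_x$ is constant there, and we subtract that constant.

By (4) and continuity at rest states, the following holds for the total potential $\Phi$ of any world:

(∗) If $\Phi(q^*)<b$, then no motion starting near $(q^*,0)$ reaches a point where $\Phi\ge b$.

Put $m(r)=\min_{|q|=r}\Phi_0(q)$. This function is strictly increasing on $(0,\infty)$. Indeed, in the empty plane some motion from rest at a minimizer crosses every smaller circle, and by (4) it does so at strictly lower potential.

Choose an integer $L>\rho+2$ and put $b=m(8L)$. Rotate the axes so that $q_0=(3L,0)$ satisfies $\Phi_0(q_0)=m(3L)<b$.

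The first world has discs centered at $(10L,k)$ for the integers $2\le|k|\le L$. They form a wall with the gap $\Gamma=\{10L\}\times(-1,1)$. The circle of radius $2L$ about $(10L,0)$ is out of range of these discs and lies in $\{|q|\ge8L\}$. Hence $\Phi\ge b$ on that circle. If $\Phi(q^*)<b$ at some $q^*\in\Gamma$, then (∗) confines the nearby motions to the inside of the circle, and we are done.

Otherwise $\Phi\ge b$ on $\Gamma$. The second world has a disc at every integer point on the boundary of $[2L,10L]\times[-L,L]$, except $(10L,0)$ and $(10L,\pm1)$. The new centers are at distance at least $L-1>\rho$ from $\Gamma$, so we still have $\Phi\ge b$ on $\Gamma$. All centers are at distance at least $L$ from $q_0$, so $\Phi(q_0)=m(3L)<b$. The only exit from the rectangle is $\Gamma$. By (∗), the motions starting near $(q_0,0)$ stay inside.

In both worlds, the rest state is joined to the origin by a free path that leaves through $\Gamma$ and goes around the discs. ∎

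## Appendix D: Proofs of Theorems 4 and 5

Under (C1) and (C2), every curve satisfies
$$P=\tfrac{d}{dt}(K+\Phi)+R.\tag{10}$$
Thus $R$ is independent of the chart, and (C1)–(C3) imply passivity.

**Lemma 2.** *If a smooth RMP does not satisfy (C1)–(C3), then some smooth periodic curve has negative work. If $\dim\mathcal N\ge2$, the curve can be chosen embedded and with nonvanishing velocity.*

*Proof. Case 1: (C2) fails.* The one-form $f(\cdot,0)$ has positive integral along some oriented embedded circle $c$. If the form is not closed, a small coordinate circle will do. If it is closed, use the fact that embedded circles generate first homology. For $\gamma(t)=c(\varepsilon t)$,
$$W(\gamma)=\oint c'^\top\big(\varepsilon^2M(c,\varepsilon c')c''-f(c,\varepsilon c')\big)\,du\ \longrightarrow\ -\oint_cf(\cdot,0)<0$$
as $\varepsilon\to0$.

*Case 2: (C1) fails.* Then $\dim\mathcal N\ge2$. Let $\beta_y=v^\top M(y,v)\,dv$. There are a state $(y_0,v_0)$ with $v_0\ne0$ and vectors $e_1,e_2$ such that $d\beta_y(e_1,e_2)<0$ near that state.

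In a chart, choose an embedded periodic curve $\gamma_0$ with nonvanishing velocity that equals $y_0+tv_0$ for $|t|\le2\eta$. Let $0\le\chi\le1$ be a nonzero bump function supported in $(-\eta,\eta)$. With $\eta$ and $r$ small and fixed, put
$$\zeta(u)=r(e_1\sin u-e_2\cos u),\qquad\gamma_\varepsilon(t)=\gamma_0(t)+\varepsilon\chi(t)\zeta(t/\varepsilon).$$
On $[-\eta,\eta]$ we have $\dot\gamma_\varepsilon=v_0+\chi\zeta'+O(\varepsilon)$ and $\ddot\gamma_\varepsilon=\chi\zeta''/\varepsilon+O(1)$. Averaging over the fast variable gives
$$\varepsilon W(\gamma_\varepsilon)\ \longrightarrow\ \frac1{2\pi}\int_{-\eta}^{\eta}\Big(\oint_{u\mapsto v_0+\chi(t)\zeta'(u)}\beta_{\gamma_0(t)}\Big)dt .$$
By Stokes' theorem, the inner integral is negative wherever $\chi(t)>0$. Hence $W(\gamma_\varepsilon)<0$ for small $\varepsilon$.

The curve remains embedded. Indeed, $v_0^\top\dot\gamma_\varepsilon>0$ on $[-2\eta,2\eta]$, and the modified arc stays within $O(\varepsilon)$ of the original one.

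*Case 3: (C1) and (C2) hold, but $R(y_0,v_0)<0$.* Here $v_0\ne0$. By (C2), $R=O(|v|^2)$ locally uniformly in $y$. Take a smooth closed curve $c$ with $c(0)=y_0$ and $c'(0)=v_0$, embedded if $\dim\mathcal N\ge2$. Traverse it with a smooth speed profile $\dot u=\sigma(u)\in[\varepsilon,1]$ that equals $1$ for $|u|\le\eta$ and equals $\varepsilon$ outside $|u|\le\eta+\varepsilon$. By (10),
$$W=\oint\frac{R(c,\sigma c')}{\sigma}\,du=\int_{-\eta}^{\eta}R(c,c')\,du+O(\varepsilon).$$
This is negative if first $\eta$ and then $\varepsilon$ is chosen small. ∎

*Proof of Theorem 4.* The first assertion follows from (10), Lemma 2 and Theorem 2.

For any symmetric $G$, formula (2) gives
$$\nabla_v\big(\tfrac12v^\top Gv\big)=(G+\Xi_G)^\top v,\qquad v^\top\xi_G=v^\top\nabla_y\big(\tfrac12v^\top Gv\big).\tag{11}$$
Suppose that (5) holds. Then (C1) holds with $K=\frac12v^\top Gv$. The inequality $v^\top h\ge0$ forces $h(y,0)=0$, which gives (C2). Finally, $R=v^\top h\ge0$.

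Conversely, let $M$ be symmetric and assume (C1)–(C3). Define
$$\ell(y,v)=2\int_0^1K(y,rv)\,\frac{dr}{r},\qquad G=2M-\nabla_v^2\ell .$$
Both are smooth because $K(y,0)=0$, and $G$ is symmetric. We have $v^\top\nabla_v\ell=2K$. Differentiating this identity and using (C1) gives $\nabla_v\ell+(\nabla_v^2\ell)v=2Mv$, that is, $Gv=\nabla_v\ell$. Therefore
$$\tfrac12\big(G+\partial_v(Gv)\big)=M,\qquad\tfrac12v^\top Gv=K\ge0 .$$
Put $h=-f-\xi_G-\nabla\Phi$. By (11), $v^\top h=R\ge0$, so (5) holds.

For uniqueness, let $H$ be the difference of two solutions and put $u=Hv$. Then $\partial_vu=-H$, so $(\partial_vu)v=-u$. Thus $r\,u(y,rv)$ is constant in $r$, and letting $r\to0$ gives $u=0$. Hence $H=0$. ∎

*Proof of Theorem 5.* If (C1)–(C3) hold, then by (10) the total energy decreases at a rate of at least $\dot q^\top B\dot q$. No nonconstant periodic motion exists.

Otherwise, Lemma 2 gives an embedded curve $\gamma$ of period $T$, with nonvanishing velocity, such that $b:=-W(\gamma)/T>0$. The function
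$$e(t)=e_0-\Phi_0(\gamma(t))-\int_0^t\big(P(j\gamma)+b\big)\,dt'$$
is $T$-periodic, and it is positive for large $e_0$. Since $\gamma$ is embedded, there is a smooth $w>0$ such that $G=wG_0$ satisfies $\frac12\dot\gamma^\top G\dot\gamma=e(t)$.

Take tubular coordinates $(\theta,z)$ in which $\gamma(t)=(t,0)$. After one turn, $z$ is identified through an orthogonal map. The equations
$$\ddot\theta=1-\dot\theta,\qquad\ddot z=-2\dot z-z$$
respect this identification. They define a policy $\pi^*$ near $\gamma$ for which $\gamma$ is an exponentially attracting periodic motion.

To make the closed loop equal $\pi^*$, we need $B\dot q=h$, where
$$h(q,\dot q):=f-(M+G)\pi^*-\xi_G-\nabla\Phi_0 .$$
Along the orbit, (11) gives $\dot q^\top h=-P-\frac{d}{dt}(e+\Phi_0)=b$. So $\dot q^\top h>0$ on a neighborhood of the orbit in $T\mathcal C$. On that neighborhood, the BFGS secant formula
$$B_1=\frac{hh^\top}{\dot q^\top h}+G_0-\frac{G_0\dot q\,\dot q^\top G_0}{\dot q^\top G_0\dot q}$$
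defines a smooth, symmetric, positive definite matrix with $B_1\dot q=h$. Put $B=\chi B_1+(1-\chi)G_0$, where $0\le\chi\le1$ is a cutoff supported in the neighborhood and equal to $1$ near the orbit. Since $M+G$ is invertible, the fused policy equals $\pi^*$ near the orbit. ∎
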